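# Relatively-Secure LLM-Based Steganography for All Vocabulary Sizes and Context Lengths: The Optimal Policy and a Sharp Threshold for Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

Relatively-secure steganography embeds more secret bits per token by allowing a limited deviation from a language model. Huang, Tian, Narayanan, and Zheng formulated this tradeoff as a constrained Markov decision process (CMDP) with a discounted total variation budget. They solved the two-state case, where the states become active one after another, as in water-filling. We characterize the unique optimal policy for every vocabulary size $n$, context length $k$, and budget. We then show that the water-filling behavior has a sharp threshold at the discount factor $\gamma_n=n/(2n-1)$. For $\gamma\le\gamma_n$, each of the $N=n^k$ states becomes active at most once, so there are at most $N+1$ solution regimes. For every fixed $\gamma>\gamma_n$, there are models with $2^{N^{1-o(1)}}$ regimes as $k\to\infty$, against an upper bound of $2^N$. Finally, $(n,k)=(2,1)$ is the only case in which the active sets are nested for all models and all discount factors.

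## I. Introduction

In linguistic steganography, Alice sends Bob a text that carries a secret message, while an observer Eve tries to decide whether such a message is present [1]. If Alice and Bob share a large language model (LLM), the encrypted message can drive the sampling of the text [2]. The payload of a token is then governed by the entropy of its distribution, which is often small. When Eve is a weak detector, Alice may raise the payload by sampling from a nearby distribution instead.

For a single token, the best such distribution is known. Ho and Yeung [3] maximized entropy over a total variation ball, and the OD-Stega scheme [4] uses the resulting two-level water-filling rule. A token also changes the context of later tokens, however. To account for this, Huang, Tian, Narayanan, and Zheng [5] introduced a CMDP over models with $n$ tokens and context length $k$. A related formulation has since been used for watermarking, with a different objective [6].

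The main result of [5] is the complete solution for $(n,k)=(2,1)$. As the budget grows, the distribution is adjusted first at one state and then at both, until both are uniform. For $(2,2)$, that work describes a similar sequence of five regimes and solves the first under a uniqueness condition and a sign condition. It treats $(3,1)$ numerically. Its experiments, all with discount factor $\gamma=1/2$, suggest that larger models behave similarly. We know of no later solution for larger models.

We first solve the problem for all $(n,k)$ and all budgets (Theorem 1). The solution clips each probability between two levels that depend on the value of the next context. This step combines established tools: Lagrangian duality for CMDPs [7], regularized Bellman equations [8], [9], and the clipping of likelihood ratios that goes back to Huber [10].

Our main result determines when this solution behaves like water-filling. If $\gamma\le n/(2n-1)$, it does so for every model and every context length (Theorem 2). This covers all the experiments in [5]. If $\gamma>n/(2n-1)$, then one model can have $N^{1-o(1)}$ states that pass through every possible pattern of activity as the budget grows (Theorem 3). For $\gamma$ near one, a state can return to inactivity already in the cases $(2,2)$ and $(3,1)$ (Theorem 4).

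Exponentially long solution paths are known for support vector machines [11] and the Lasso [12]. Our lower bound borrows the idea of iterating a folding map, used for example by Telgarsky [13]. The difficulty here is that the reward and the transition graph are fixed, and only the token probabilities can be chosen. Every context can reach every other, so the folds must be kept from interfering with one another.

## II. Preliminaries

### A. Notation

Logarithms are natural, $H$ is entropy, and $D$ is relative entropy. The choice of base does not affect the optimal policy. We write

$$
\mathrm{TV}(a,p)=\tfrac12\|a-p\|_1,\qquad \operatorname{osc}(v)=\max_i v_i-\min_i v_i,
$$

and $\operatorname{clip}(x;l,u)=\min\{\max\{x,l\},u\}$.

### B. The Single-Token Problem with Future Values

Let $p$ be a next-token distribution. Suppose that token $i$ has future value $q_i$ and that deviation has price $\theta\ge0$. Define

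$$
F(p,q,\theta)=\max_{a}\{H(a)+a\cdot q-\theta\,\mathrm{TV}(a,p)\},\tag{1}
$$

where $a$ ranges over distributions on the tokens.

**Lemma 1.** *For positive $p$, the unique maximizer in (1) is*

$$
a_i=\operatorname{clip}\big(p_i;\ e^{\zeta+q_i},\ e^{\zeta+q_i+\theta}\big),\tag{2}
$$

*where $\zeta$ is any number for which $\sum_i a_i=1$. Any other distribution $a'$ falls short of the maximum by at least $D(a'\|a)$. Moreover, $a=p$ if and only if $\operatorname{osc}(\log p-q)\le\theta$.*

The proof is in Appendix A. For constant $q$, this is the rule of [3], [4]. We call token $i$ *raised* if $a_i>p_i$ and *lowered* if $a_i<p_i$.

## III. Problem Formulation

### A. State Space and Policies

Let $n\ge2$, $k\ge1$, $\mathcal X=\{0,\dots,n-1\}$, $\mathsf S=\mathcal X^k$, and $N=n^k$. States are written with the oldest token first. We denote by $si$ the state reached from $s$ when token $i$ is generated.

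A *model* assigns to each state a distribution $p_s$ on $\mathcal X$ with positive entries. A *policy* assigns to each state an arbitrary distribution $a_s$ on $\mathcal X$, and it induces a state transition matrix $P_a$. Given an initial distribution $\mu$ and a discount factor $0<\gamma<1$, the occupancy of the policy is

$$
d^a=(1-\gamma)\mu(I-\gamma P_a)^{-1}.
$$

### B. CMDP Formulation

The problem is

$$
\mathbf P:\quad \max_a\ R(a)=\sum_s d^a_sH(a_s)
\quad\text{subject to}\quad
B(a)=\sum_s d^a_s\|a_s-p_s\|_1\le b.
$$

This is problem $\mathbf{P2}$ of [5]. By [5, Theorem 1], randomizing the choice of $a_s$ does not increase the optimal value.

**Definition 1.** As in [5], a state $s$ is *active* at budget $b$ if the optimal policy has $a_s(b)\ne p_s$. The *number of regimes* is the number of distinct sets of active states that occur as $b$ ranges over $[0,\infty)$.

There are at most $2^N$ regimes. Unlike [5], we do not count the range of budgets with a slack constraint separately.

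## IV. Optimal Policy for the General CMDP

### A. Solution to $\mathbf P$

For $\theta\ge0$, consider the Bellman equation

$$
V_\theta(s)=F(p_s,q^\theta_s,\theta),\qquad q^\theta_{s,i}=\gamma V_\theta(si).\tag{3}
$$

Its right side is a $\gamma$-contraction in the maximum norm, so it has a unique solution. Let $a^\theta_s$ be the distribution (2) for $(p_s,q_s^\theta,\theta)$. Define

$$
\beta(\theta)=B(a^\theta),\qquad \varphi_s(\theta)=\operatorname{osc}(\log p_s-q^\theta_s).
$$

Let $b_{\max}$ be the cost $B$ of the uniform policy. Put $\Gamma=(I-\gamma P_p)^{-1}$, $W=\Gamma[H(p_s)]_{s\in\mathsf S}$, and

$$
\theta_{\max}=\max_{s,i,j}\Big\{\log\frac{p_{s,j}}{p_{s,i}}+\gamma W(si)-\gamma W(sj)\Big\}.\tag{4}
$$

**Theorem 1.** *The following hold for every $n,k,\gamma,\mu$ and every model.*

1. *The function $\beta$ is continuous and strictly decreasing on $[0,\theta_{\max}]$, from $b_{\max}$ to $0$. Also, $a^\theta=p$ if and only if $\theta\ge\theta_{\max}$.*
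2. *Let $\theta(b)\in[0,\theta_{\max}]$ be the inverse of $\beta$, extended by $\theta(b)=0$ for $b>b_{\max}$. Then $a^{\theta(b)}$ is the unique optimal policy for $\mathbf P$.*
3. *State $s$ is active at budget $b$ if and only if $\varphi_s(\theta(b))>\theta(b)$.*

The proof is in Appendix A. The optimal policies thus form a single curve $\theta\mapsto a^\theta$. The initial distribution only determines which point of the curve corresponds to a given budget. That point can be computed by iterating (3) and bisecting on $\theta$.

### B. Regime I Solution to $\mathbf P$

**Corollary 1.** *Suppose that a unique triple $(s,i,j)$ attains (4). There is $b_1>0$ such that, for $0\le b<b_1$, the optimal policy differs from $p$ only by moving probability*

$$
u(b)=\frac{b}{2d^p_s+\gamma b\,(\Gamma_{si,s}-\Gamma_{sj,s})}
$$

*from token $j$ to token $i$ at state $s$.*

This extends the formula of [5, Theorem 4] from $(2,2)$ to all $(n,k)$, without the sign condition imposed there. The proof, also in Appendix A, shows that the formula holds as long as this transfer is the only adjustment.

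## V. Solution Regimes for the General CMDP

The shape of the curve of optimal policies depends on how $\gamma$ compares with

$$
\gamma_n=\frac{n}{2n-1}.
$$

### A. Regimes up to the Threshold

**Theorem 2.** *Let $\gamma\le\gamma_n$. The following hold for every $k$, every $\mu$, and every model.*

1. *Each $\varphi_s$ is a contraction of $[0,\infty)$, with a unique fixed point $\theta_s$. If $p_s$ is uniform, then $s$ is never active. Otherwise, $s$ is active exactly when $b>\beta(\theta_s)$. Hence the active sets are nested, and there are at most $N+1$ regimes.*
2. *At every state, $\mathrm{TV}(a_s(b),p_s)$ is nondecreasing in $b$.*
3. *At every state, $H(a_s(b))\ge H(p_s)$. If $n=2$, then $a_{s,0}(b)$ moves monotonically from $p_{s,0}$ to $1/2$.*

The proof is in Appendix B. The theorem gives every regime boundary, and it shows that the order of activation does not depend on $\mu$. For $(2,2)$ and $\gamma\le2/3$, it proves the sequence of regimes described in [5]. Some of those regimes are empty when thresholds coincide or some $p_s$ is uniform.

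### B. Regimes above the Threshold

**Theorem 3.** *Fix $n\ge2$ and $\gamma\in(\gamma_n,1)$. For every sufficiently large $k$, there are a model and distinct states $s_1,\dots,s_M$, with*

$$
M\ge n^{\,k-O(\sqrt k\log k)}=N^{1-o(1)},
$$

*such that the following hold for every $\mu$.*

1. *For every $I\subseteq\{1,\dots,M\}$, there is a nonempty open interval of budgets on which $s_j$ is active if and only if $j\in I$. In particular, there are at least $2^M$ regimes.*
2. *At some budgets, $H(a_{s_1}(b))<H(p_{s_1})$.*

*The implied constant depends only on $n$ and $\gamma$.*

The proof is in Appendix C. All three conclusions of Theorem 2 therefore fail above $\gamma_n$, and the number of regimes can be doubly exponential in the context length.

The threshold has a simple interpretation. Moving a unit of probability between two tokens costs one unit of $\mathrm{TV}$ now. It may also steer the text toward contexts that need less adjustment, which saves at most

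$$
(1-1/n)(\gamma+\gamma^2+\cdots)
$$

later. This bound exceeds one exactly when $\gamma>\gamma_n$.

## VI. Solution Regimes for Short Contexts

Theorem 3 uses long contexts. When $\gamma$ is near one, nesting already fails in the smallest cases beyond $(2,1)$.

**Theorem 4.** *For $(n,k)=(2,1)$, the conclusions of Theorem 2 hold for all $\gamma\in(0,1)$. For every other pair $(n,k)$, there are a discount factor, a model, and a state that is active at one budget and inactive at a larger budget.*

The proof is in Appendix D. The first statement agrees with the solution in [5]. The second shows that the five-regime description of the $(2,2)$ case requires a restriction on $\gamma$ or on the model.

## VII. Conclusion

We characterized the optimal policy of the steganographic CMDP for all vocabulary sizes, context lengths, and budgets. Water-filling behavior is guaranteed for all context lengths exactly when $\gamma\le n/(2n-1)$. Above this value, a solution that lists the regimes one by one can require $2^{N^{1-o(1)}}$ cases, although Theorem 1 still describes the policy at each budget. The lower bound is a worst-case statement, and its budget intervals can be very short. How often activation reverses in trained language models remains open.

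## Appendix A: Proofs of Lemma 1, Theorem 1, and Corollary 1

### A. Proof of Lemma 1

The sum of the entries in (2) is continuous in $\zeta$ and ranges over $(0,\infty)$, so a suitable $\zeta$ exists. Put $y_i=\log a_i-q_i-\zeta\in[0,\theta]$. Then $y_i=0$ for raised tokens and $y_i=\theta$ for lowered tokens. For every distribution $a'$,

$$
\theta\,\mathrm{TV}(a',p)=\theta\sum_i(p_i-a'_i)_+\ge\sum_i y_i(p_i-a'_i),
$$

with equality at $a'=a$. The objective at $a'$ is therefore at most $-D(a'\|a)-\zeta-y\cdot p$, with equality at $a'=a$. This proves the first two assertions.

Finally, $a=p$ exactly when all the numbers $\log p_i-q_i$ lie in one interval $[\zeta,\zeta+\theta]$. ∎

We record two consequences. First, if $i$ is raised and $j$ is lowered, then

$$
\log(a_j/a_i)=\theta+q_j-q_i.\tag{5}
$$

Second, define

$$
\pi(u)=\Big(u,\frac{1-u}{n-1},\dots,\frac{1-u}{n-1}\Big),\qquad h(u)=H(\pi(u)),\qquad \sigma(z)=\frac{e^z}{e^z+n-1}.
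$$

Then $h'(u)=-\sigma^{-1}(u)$ and $\mathrm{TV}(\pi(u),\pi(v))=|u-v|$. Suppose $p=\pi(u)$ and $q=(c+\Delta,c,\dots,c)$. By uniqueness and symmetry, the maximizer has the form $\pi(v)$. Maximizing over $v$ gives

$$
v=\operatorname{clip}\big(u;\sigma(\Delta-\theta),\sigma(\Delta+\theta)\big),\qquad F=c+h(v)+v\Delta-\theta|v-u|.\tag{6}
$$

### B. Proof of Theorem 1

**1) Optimality and uniqueness.** By Lemma 1, every policy $a$ satisfies

$$
H(a_s)-\theta\,\mathrm{TV}(a_s,p_s)+D(a_s\|a^\theta_s)\le[(I-\gamma P_a)V_\theta](s),\tag{7}
$$

with equality for $a=a^\theta$. Summing against $d^a$ gives

$$
R(a)-\tfrac\theta2B(a)+\sum_s d^a_sD(a_s\|a_s^\theta)
\le(1-\gamma)\mu V_\theta=R(a^\theta)-\tfrac\theta2\beta(\theta).
$$

Thus $a^\theta$ is optimal at budget $\beta(\theta)$, and any optimal $a$ agrees with it wherever $d^a_s>0$. Since $a^\theta$ is positive, the support of such a $d^a$ is closed under taking successors. It is therefore all of $\mathsf S$, which proves uniqueness.

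At $\theta=0$, we have $V_0\equiv(\log n)/(1-\gamma)$, and $a^0$ is uniform. The same inequality shows that $a^0$ is uniquely optimal for all $b\ge b_{\max}$.

**2) Continuity and monotonicity.** Define

$$
C_\theta=(I-\gamma P_{a^\theta})^{-1}[\mathrm{TV}(a^\theta_s,p_s)]_{s\in\mathsf S},
$$

so that $\beta(\theta)=2(1-\gamma)\mu C_\theta$. Let $\theta<\theta'$. Apply the nonnegative matrix $(I-\gamma P_a)^{-1}$ to (7), once with $a=a^{\theta'}$ at price $\theta$ and once with $a=a^\theta$ at price $\theta'$. This gives, coordinatewise,

$$
(\theta'-\theta)C_{\theta'}\le V_\theta-V_{\theta'}\le(\theta'-\theta)C_\theta.\tag{8}
$$

Hence $C_\theta$ and $\beta$ are nonincreasing, and

$$
0\le V_\theta-V_{\theta'}\le(\theta'-\theta)C_0.\tag{9}
$$

In particular, $V_\theta$ is continuous. The unique maximizer of a jointly continuous function on a compact set is continuous in the parameters. Thus $a^\theta$ and $\beta$ are continuous.

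**3) The endpoint.** If $\theta\ge\theta_{\max}$, Lemma 1 shows that $W$ solves (3) with maximizer $p$. Conversely, $a^\theta=p$ implies $V_\theta=W$, and Lemma 1 then gives $\theta\ge\theta_{\max}$. Since $d^{a^\theta}$ is positive, $\beta(\theta)=0$ exactly when $\theta\ge\theta_{\max}$.

**4) Strict monotonicity.** Suppose $\theta<\theta'$ and $\beta(\theta)=\beta(\theta')$. By uniqueness, both prices give the same policy $a$ and the same vector $C$. By (8), $V_\theta-V_{\theta'}=(\theta'-\theta)C$.

Subtracting (5) at the two prices gives $\gamma(C(sj)-C(si))=1$ whenever $i$ is raised and $j$ is lowered at $s$. Consequently, at every state,

$$
\gamma\sum_i(a_{s,i}-p_{s,i})C(si)=-\mathrm{TV}(a_s,p_s).
$$

Together with $C(s)=\mathrm{TV}(a_s,p_s)+\gamma(P_aC)(s)$, this gives $C=\gamma P_pC$. Hence $C=0$ and $\theta\ge\theta_{\max}$.

This proves parts 1 and 2. Part 3 is the last assertion of Lemma 1. ∎

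### C. Proof of Corollary 1

By (5), if $i'$ is raised and $j'$ is lowered at state $s'$, then

$$
\log(p_{s',j'}/p_{s',i'})+\gamma V_\theta(s'i')-\gamma V_\theta(s'j')>\theta.
$$

By continuity, only $(s,i,j)$ can satisfy this when $\theta$ is close enough to $\theta_{\max}$. For small $b$, the policy therefore only moves some probability $u$ from $j$ to $i$ at $s$. Its occupancy satisfies

$$
d(I-\gamma P_p)=(1-\gamma)\mu+\gamma ud_s(e_{si}-e_{sj}),
$$

where $e_{si}$ and $e_{sj}$ are unit row vectors. Multiplying by $\Gamma$ and using $2ud_s=b$ gives

$$
d_s=d_s^p+\tfrac{\gamma b}{2}(\Gamma_{si,s}-\Gamma_{sj,s}).
$$

The formula follows from $u=b/(2d_s)$. ∎

## Appendix B: Proof of Theorem 2

A positive distribution has $\mathrm{TV}$ distance strictly less than $1-1/n$ from the uniform distribution. Therefore

$$
\lambda:=\gamma\max_s C_0(s)<\frac{\gamma(1-1/n)}{1-\gamma}\le1.
$$

By (9),

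$$
\operatorname{osc}(q_s^\theta-q_s^{\theta'})\le\lambda|\theta-\theta'|\qquad\text{for all }s,\theta,\theta'.\tag{10}
$$

The rest of the proof uses only Theorem 1 and (10) with $\lambda<1$.

**1) Activation.** Since $\operatorname{osc}$ is a seminorm, $\varphi_s$ is $\lambda$-Lipschitz. It has a unique fixed point $\theta_s\in[0,\theta_{\max}]$, and $\varphi_s(\theta)>\theta$ exactly when $\theta<\theta_s$. Since $\varphi_s(0)=\operatorname{osc}(\log p_s)$, we have $\theta_s=0$ exactly when $p_s$ is uniform. Part 1 now follows from Theorem 1.

**2) Deviation.** Fix $s$ and $\theta<\theta'$. Let $l_i$ and $l'_i$ be the lower clipping levels in (2) at these two prices. We have

$$
\mathrm{TV}(a_s^\theta,p_s)=\sum_i(l_i-p_{s,i})_+=\sum_j(p_{s,j}-e^\theta l_j)_+,
$$

and likewise at $\theta'$. If the deviation were larger at $\theta'$, there would be $i,j$ with $l'_i>l_i$ and $e^{\theta'}l'_j<e^\theta l_j$. Taking logarithms and subtracting gives

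$$
(q^{\theta'}_{s,i}-q^\theta_{s,i})-(q^{\theta'}_{s,j}-q^\theta_{s,j})>\theta'-\theta,
$$

which contradicts (10).

**3) Entropy.** Since $q_s^0$ is constant, (10) gives $\operatorname{osc}(q_s^\theta)\le\theta$. Write $a=a_s^\theta$ and $p=p_s$. By (5), there is $t>0$ such that $a_i\le t\le a_j$ for all raised $i$ and lowered $j$. By concavity,

$$
H(p)\le H(a)-\sum_i(p_i-a_i)\log(a_i/t)\le H(a).
$$

For $n=2$, the inequalities $p_i<a_i\le a_j<p_j$ place $a_0$ between $p_0$ and $1/2$. Part 2 then gives monotonicity. ∎

## Appendix C: Proof of Theorem 3

We construct a model with levels $0,\dots,M$. Activity at level $j$ is controlled by a number $z_j(\theta)$, where $z_1$ is linear in $\theta$ and $z_{j+1}$ is a fold of $z_j$. Subsection B encodes the levels in token sequences. Subsections C and D define the model and solve its Bellman equation exactly. Subsection E chooses the folds.

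### A. Constants

Since $\gamma>\gamma_n$, there is an integer $L\ge1$ with

$$
\alpha:=(\gamma+\cdots+\gamma^L)^{-1}<1-1/n.
$$

Choose $\eta>0$ and then $\theta_0>0$ such that

$$
\eta+\alpha<1-\frac1n,\qquad \frac{\eta}{1-\gamma}\le\frac1{2n},\qquad
\sigma([-2\theta_0,2\theta_0])\subseteq\Big[\frac1n-\eta,\frac1n+\eta\Big].
$$

Put $G=L+3$, $\Theta=(\theta_0,2\theta_0)$, and $U=\sigma([-\theta_0,\theta_0])$. These depend only on $n$ and $\gamma$. Next, put

$$
r=\lfloor\sqrt k\rfloor,\quad Z=\lceil\log_n k\rceil,\quad
\ell=G+r+Z+3,\quad T=\ell+G,\quad K=\lfloor k/T\rfloor-2.
$$

Take $k$ large enough that $K\ge1$, $Z>G$, $n^Z\ge2r$, and

$$
\frac{1-1/n}{1-\gamma^Z}\le1-\frac1{2n}.\tag{11}
$$

An *address* is a word in $\mathcal X^r$ with no run of $Z$ zeros. By a union bound, the number $Q$ of addresses is at least $n^r(1-rn^{-Z})\ge n^{r-1}$.

Over any finite alphabet, there is a sequence containing each word of length $K$ exactly once as a consecutive subword [14]. With $M=Q^K-1$, we can therefore fix addresses $c_0,\dots,c_{M+K-1}$ whose windows $(c_j,\dots,c_{j+K-1})$, $0\le j\le M$, are distinct. Since $T=r+O(\log k)$,

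$$
(r-1)K\ge(r-1)(k/T-3)=k-O(\sqrt k\log k).
$$

Thus $M$ has the required size.

### B. Encoding the Levels

Consider a token sequence $(x_t)_{t\in\mathbb Z}$. Position $m$ is a *mark* if $x_{m-Z}\cdots x_m=1\,0^Z$, where $0^Z$ denotes $Z$ zeros. A mark *guards* positions $m+1,\dots,m+G$. Whether $t$ is guarded depends only on $x_{<t}$. Marks are at least $Z+1$ apart, so guarded intervals are disjoint and are separated by unguarded positions.

A *header with address $c$ ends at $m$* if both of the following hold:

- **(H1)** The first unguarded position $\tau$ after $m-\ell$ has $x_\tau=1$.
- **(H2)** The tokens at positions $m-\ell+G+2,\dots,m$ spell $1\,c\,1\,0^Z$.

Here $\tau\le m-\ell+G+1$, and (H2) makes $m$ a mark. A header consists of exactly $r+Z+3$ *tests*, each requiring one specified token at one position. Whether a position is tested, and which token is required, are determined by the earlier tokens.

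**Claim 1.** *If all earlier tests of a header have passed, its next test is at an unguarded position.*

*Proof.* This holds by definition for (H1). Let $v$ be a position tested in (H2). There is no mark in $[\tau-G,\tau-1]$, because $\tau$ is unguarded. Since $x_\tau=1$, a mark in $[\tau,v-1]$ would require $Z$ consecutive zeros in $(\tau,v-1]$. That interval holds at most $G<Z$ arbitrary tokens followed by a proper prefix of $1\,c\,1\,0^Z$, so it has no such run. Hence $v$ is unguarded. ∎

Let $A_{m,j}$ be the event that a header with address $c_{j+i}$ ends at $m-iT$ for each $0\le i<K$. On this event, we say that $m$ has *level* $j$. A mark has at most one level.

For $j<M$, define

$$
A^+_{m,j}=A_{m-T,j+1}\cap\{x_{m-T+3}=0\}\cap\{\text{a header with address }c_j\text{ ends at }m\},
$$

and put $A^+_{m,M}=\varnothing$. Then $A^+_{m,j}\subseteq A_{m,j}$. A mark $m$ of level $j$ has *sign* $\nu=+1$ on $A^+_{m,j}$ and sign $\nu=-1$ otherwise.

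In the rest of this appendix, conditioning on $x_{\le t}$ means that these tokens are fixed and the later tokens are independent and uniform.

**Claim 2.** *Fix $x_{<t}$ such that $t$ is guarded, and let $m>t$.*

1. *$\Pr(A_{m,j}\mid x_{\le t})$ does not depend on $x_t$.*
2. *If $t=m-T+3$ and $m-T$ has level $j+1$, then*
$$\Pr(A^+_{m,j}\mid x_{\le t})=n^{-(r+Z+3)}\mathbf 1\{x_t=0\}.$$
*Otherwise, this probability does not depend on $x_t$.*

*Proof.* Each event is the conjunction of a fixed number of tests at distinct positions, and each test is determined by the earlier tokens. Its conditional probability is therefore zero if a test has failed, and is otherwise $n^{-e}$, where $e$ is the number of tests remaining after $t$. The number $e$ is determined by $x_{<t}$.

Thus the probability can depend on $x_t$ only if $t$ is tested and all earlier tests have passed. By Claim 1, such a test cannot belong to a header. It must be the test $x_{m-T+3}=0$ of $A^+_{m,j}$. The tests before this one constitute $A_{m-T,j+1}$, and exactly one header remains after it. ∎

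### C. The Model

Take parameters $u_{j,\nu,w}\in U$ for $0\le j\le M$, $\nu=\pm1$, and $w\in\mathcal X^2$. They will be chosen in Subsection E. The distribution of $x_t$ is defined in three cases.

1. Position $t$ is a *probe* if $t=m+3$ for a mark $m$ of some level $j$ and sign $\nu$. Its distribution is $\pi(u_{j,\nu,w})$, where $w=x_{m+1}x_{m+2}$.
2. Position $t$ is a *tail* if $m+4\le t\le m+G$ for a mark $m$ that has a level. Its distribution is $\pi(1/n+\eta)$ if $x_{m+3}=0$, and $\pi(1/n+\eta+\alpha)$ otherwise.
3. Every other position is *idle*. Its distribution is uniform.

These distributions are positive. The headers that determine the case at $t$ lie within the last $(K+1)T$ positions, and their guards depend on at most $G+Z$ further tokens. Since $(K+1)T+G+Z\le k$, we have defined a model with context length $k$. We use the same three names for the corresponding states.

**Claim 3.** *Idle states are inactive at every price.*

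*Proof.* A successor $s'$ of an idle state is idle or a probe. Run the uniform policy from $s'$. Each position has $\mathrm{TV}$ cost at most $\eta$, apart from an additional $\alpha$ at the $L$ tails following a nonzero probe token. Discounted to the time of the probe, the expected additional cost is

$$
(1-1/n)\,\alpha(\gamma+\cdots+\gamma^L)=1-1/n.
$$

Probes are at least $Z$ apart. By (11),

$$
C_0(s')\le\frac\eta{1-\gamma}+\frac{1-1/n}{1-\gamma^Z}\le1.
$$

Since $V_0$ is constant, (9) gives $\operatorname{osc}(q_s^\theta)\le\theta$ at every idle state $s$. As $p_s$ is uniform, Lemma 1 applies. ∎

### D. Solving the Bellman Equation

Define

$$
g(u,z)=\max_{u\le v\le1}\{h(v)+vz\}.
$$

The maximizer is $\max\{u,\sigma(z)\}$, and

$$
\partial_zg=\max\{u,\sigma(z)\},\qquad \partial_ug=\min\{0,z-\sigma^{-1}(u)\}.\tag{12}
$$

Put $\kappa=\gamma^Tn^{-(r+Z+3)}\le1/8$. For $\theta\in\Theta$, define $z_0=0$ and

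$$
z_{j+1}=\frac\kappa{n^2}\sum_{w\in\mathcal X^2}\sum_{\nu=\pm1}\nu\,\big[\theta u_{j,\nu,w}+g(u_{j,\nu,w},z_j)\big],\qquad 0\le j\le M.\tag{13}
$$

If $|z_j|\le\theta_0$, then by (12) the bracket is $4\theta_0$-Lipschitz in $u\in U$. The interval $U$ has length at most $2\eta$, so $|z_{j+1}|\le8\kappa\eta\theta_0\le\theta_0$. By induction, $|z_j|\le\theta_0$ for all $j$.

**Claim 4.** *Let $\theta\in\Theta$. The policy $a^\theta$ uses $\pi(\sigma(\theta))$ at every tail. At a probe of level $j$ with parameter $u$, it uses $\pi(\max\{u,\sigma(z_j)\})$.*

*Proof.* Define

$$
\rho(s)=\begin{cases}
\log n,&s\text{ idle},\\
h(\sigma(\theta))+\theta\sigma(\theta)-\theta u,&s\text{ a tail with }p_s=\pi(u),\\
\theta u+g(u,z_j)-(\theta+z_j)/n,&s\text{ a level-}j\text{ probe with }p_s=\pi(u).
\end{cases}
$$

Let $\widetilde V$ be the expected discounted sum of $\rho$ under uniform tokens, so that

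$$
\widetilde V(s)=\rho(s)+\frac\gamma n\sum_i\widetilde V(si).\tag{14}
$$

We show that $\widetilde V=V_\theta$.

**1) Future values.** Let $s$ be the context of a probe or tail position $t$, guarded by the mark $m_0$. Write $\rho_v$ for $\rho$ at the context of position $v$. Up to a constant independent of $i$, the value $\gamma\widetilde V(si)$ equals

$$
\mathbb E\Big[\sum_{v>t}\gamma^{v-t}(\rho_v-\log n)\ \Big|\ x_{<t},\,x_t=i\Big].\tag{15}
$$

Only positions guarded by $m_0$ or by a mark $m>t$ contribute.

For a mark $m$ of level $j$ and sign $\nu$, put

$$
Y_{j,\nu}=\mathbb E\Big[\sum_{v=m+3}^{m+G}\gamma^{v-m-3}(\rho_v-\log n)\ \Big|\ x_{\le m}\Big].
$$

This depends only on $j$, $\nu$, and $\theta$. The tails contribute equally for both signs, so (13) gives $\kappa(Y_{j,+}-Y_{j,-})=z_{j+1}$. The contribution of the marks $m>t$ to (15) is

$$
\sum_{m>t}\gamma^{m+3-t}\sum_{j=0}^M\Big[Y_{j,-}\Pr(A_{m,j}\mid x_{\le t})+(Y_{j,+}-Y_{j,-})\Pr(A^+_{m,j}\mid x_{\le t})\Big].
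$$

By Claim 2, this is independent of $i$ if $t$ is a tail. If $t$ is a probe of level $j$, it is a constant plus $z_j\mathbf 1\{i=0\}$. Indeed, for $j\ge1$ the only term depending on $i$ has $m=m_0+T$ and level $j-1$, and for $j=0$ there is no such term.

The contribution of the positions guarded by $m_0$ is also independent of $i$ if $t$ is a tail. If $t$ is a probe, it is larger for $i=0$ than for $i\ne0$ by exactly

$$
\theta\alpha(\gamma+\cdots+\gamma^L)=\theta.
$$

We conclude that $[\gamma\widetilde V(si)]_i=(c+\Delta,c,\dots,c)$ for some $c$ depending on $s$, where

$$
\Delta=0\ \text{ at a tail},\qquad \Delta=\theta+z_j\ \text{ at a probe of level }j.
$$

**2) Tails and probes.** At a tail, $u\ge1/n+\eta>\sigma(\theta)$. By (6), the maximizer is $\pi(\sigma(\theta))$ and $F=c+\rho(s)$. This equals $\widetilde V(s)$ by (14).

At a probe of level $j$, we have $u\le\sigma(\theta_0)\le\sigma(z_j+2\theta)$. By (6), the maximizer is $\pi(v)$ with $v=\max\{u,\sigma(z_j)\}$. Hence

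$$
F=c+h(v)+v(\theta+z_j)-\theta(v-u)=c+\theta u+g(u,z_j).
$$

This equals $c+\Delta/n+\rho(s)=\widetilde V(s)$.

**3) Identification.** Consider the operator that imposes the uniform action at idle states and applies the right side of (3) elsewhere. It is a $\gamma$-contraction. By (14) and step 2, it fixes $\widetilde V$. By Claim 3, it fixes $V_\theta$. Thus $\widetilde V=V_\theta$, and the maximizers in step 2 are those of $a^\theta$. ∎

### E. Choosing the Folds

At level $0$, take $u_{0,+,w}=1/n$ and $u_{0,-,w}=\sigma(-\theta_0)$ for all $w$. Since $g(u,0)=\log n$ for $u\le1/n$,

$$
z_1(\theta)=\kappa\big(1/n-\sigma(-\theta_0)\big)\theta.
$$

Thus $J_1=z_1(\Theta)$ is a nonempty open interval of positive numbers.

We choose the remaining parameters inductively, together with nonempty open intervals $J_j$ and points $\xi_j\in J_j$, so that the following holds.

> $(*_j)$ For every $z\in J_j$ and every $\omega\in\{\pm1\}^{j-1}$, some $\theta\in\Theta$ satisfies $z_j(\theta)=z$ and $\operatorname{sign}(z_i(\theta)-\xi_i)=\omega_i$ for $1\le i<j$.

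Statement $(*_1)$ holds. By (13), $z_j$ depends only on the parameters of levels below $j$, so later choices preserve $(*_j)$.

Assume $(*_j)$ for some $j\le M$. Then $J_j\subseteq[-\theta_0,\theta_0]$. Choose any $\xi_j\in J_j$, put $\bar u=\sigma(\xi_j)$, and choose $\varepsilon>0$ with $[\bar u-2\varepsilon,\bar u+2\varepsilon]\subset\sigma(J_j)\subseteq U$. Set

$$
u_{j,\nu,w}=\bar u+\nu\varepsilon\chi(w),\qquad
\chi(w)=\begin{cases}-2,&w=00,\\ 1,&w\in\{01,10\},\\ 0,&\text{otherwise}.\end{cases}
$$

Since $\sum_w\chi(w)=0$, the terms $\theta u_{j,\nu,w}$ cancel in (13). Hence $z_{j+1}=f(z_j)$, where

$$
f(z)=\frac\kappa{n^2}\big[g(\bar u-2\varepsilon,z)+2g(\bar u+\varepsilon,z)-g(\bar u+2\varepsilon,z)-2g(\bar u-\varepsilon,z)\big].
$$

When $|\sigma(z)-\bar u|<\varepsilon$, equation (12) gives

$$
f'(z)=\frac\kappa{n^2}\big(\bar u-\sigma(z)\big).
$$

Thus $f$ is strictly increasing just to the left of $\xi_j$ and strictly decreasing just to its right. For small enough $\varepsilon'>0$, every point of

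$$
J_{j+1}=\big(f(\xi_j)-\varepsilon',\ f(\xi_j)\big)
$$

has a preimage in $J_j$ on each side of $\xi_j$. Applying $(*_j)$ to these preimages proves $(*_{j+1})$.

For $1\le j\le M$, let $s_j$ be a probe state of level $j$ with $w=11$. Such a state exists because all tests of $A_{m,j}$ can be passed in turn. These states are distinct, and $p_{s_j}=\pi(\sigma(\xi_j))$. By Claim 4, for $\theta\in\Theta$,

$$
s_j\text{ is active}\iff z_j(\theta)>\xi_j.
$$

By $(*_{M+1})$ and continuity, each of the $2^M$ activity patterns holds on a nonempty open subinterval of $\Theta$.

The tails are active throughout $\Theta$, so $\Theta\subseteq(0,\theta_{\max})$. By Theorem 1, for every $\mu$, the function $\beta$ maps these subintervals onto open intervals of budgets. This proves part 1.

For part 2, take $\theta\in\Theta$ with $z_1(\theta)>\xi_1$. At $s_1$, the probability of token $0$ is raised from $\sigma(\xi_1)>1/n$ to $\sigma(z_1(\theta))$. Since $h$ is strictly decreasing on $[1/n,1]$, the entropy decreases. ∎

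## Appendix D: Proof of Theorem 4

### A. The Case $(2,1)$

Put $\Delta_\theta=\gamma(V_\theta(0)-V_\theta(1))$. For fixed $\Delta$, the derivative in $u$ of the value $F$ in (6) is $\operatorname{clip}(\Delta-\sigma^{-1}(u);-\theta,\theta)$. The two states have the same successors, so

$$
\Delta_\theta=\gamma\int_{p_{1,0}}^{p_{0,0}}\operatorname{clip}\big(\Delta_\theta-\sigma^{-1}(u);-\theta,\theta\big)\,du.
$$

It follows that

$$
|\Delta_\theta-\Delta_{\theta'}|\le\gamma\max\{|\Delta_\theta-\Delta_{\theta'}|,\ |\theta-\theta'|\},
$$

and hence $|\Delta_\theta-\Delta_{\theta'}|\le\gamma|\theta-\theta'|$. This is (10) with $\lambda=\gamma$, so Appendix B applies.

### B. Reduction of the Remaining Cases

A model can be given a longer context by ignoring the older tokens. By uniqueness in (3), this does not change $a^\theta$. It therefore suffices to treat $(2,2)$ and $(n,1)$ with $n\ge3$. By Theorem 1, we need a state that is active at one price and inactive at a smaller price.

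We use the following test for activity. Fix $\theta$. For $\mathcal F\subseteq\mathsf S$, let $V^{\mathcal F}$ solve (3) with the action $p_s$ imposed at every $s\in\mathcal F$. Define the *score* of $s$ to be

$$
\operatorname{osc}\big([\log p_{s,i}-\gamma V^{\mathcal F}(si)]_i\big).
$$

**Claim 5.** *Let $\mathcal F^*\subseteq\mathcal F$ consist of states with a common distribution and common successors. Suppose that all scores on $\mathcal F\setminus\mathcal F^*$ are at most $\theta$. Then the states of $\mathcal F^*$ are inactive at price $\theta$ if and only if their common score is at most $\theta$.*

*Proof.* By Lemma 1 and uniqueness of fixed points, $V^{\mathcal F}=V^{\mathcal F^*}$. If the common score is at most $\theta$, this function solves (3), and the states are inactive. Conversely, if they are inactive, then $V_\theta=V^{\mathcal F^*}=V^{\mathcal F}$, and Lemma 1 bounds the score. ∎

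In both examples, we let $\delta\to0$ with $n$ fixed, and put

$$
\Lambda=\log(1/\delta),\qquad \gamma=(1+\delta^2)^{-1},\qquad \theta=\Lambda-\log x,\qquad 1\le x\le\Lambda.
$$

The model will not depend on $x$. A larger $x$ means a smaller price.

The function $F$ is $\theta$-Lipschitz in $p$ with respect to $\mathrm{TV}$. When $p$ is the point mass at $0$, it equals $\log(e^{q_0}+e^{-\theta}\sum_{i\ne0}e^{q_i})$. Thus, if $p_i=\delta^2$ for all $i\ne0$ and $q_0=0$, then uniformly in $q$,

$$
F(p,q,\theta)=\log\Big(1+x\delta\sum_{i\ne0}e^{q_i}\Big)+O(\delta^2\Lambda).\tag{16}
$$

### C. The Case $(2,2)$

Take

$$
p_{00,1}=p_{10,1}=\delta^2,\qquad p_{01,1}=\sqrt\delta,\qquad p_{11,1}=1-\delta,
$$

with $\mathcal F=\{01,11\}$ and $\mathcal F^*=\{01\}$. Write $V=V^{\mathcal F}$. The states $00$ and $10$ have the same distribution and successors, so $V(00)=V(10)$. Put

$$
\rho=(1-\gamma)V(00),\quad \Delta_0=\gamma(V(01)-V(00)),\quad \Delta_1=\gamma(V(11)-V(10)).
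$$

With $h$ now the binary entropy, the equations for $V$ become

$$
\begin{aligned}
\rho&=\log(1+x\delta e^{\Delta_0})+O(\delta^2\Lambda),\\
(1+\delta^2)\Delta_0&=h(\sqrt\delta)+\sqrt\delta\,\Delta_1-\rho,\\
(\delta+\delta^2)\Delta_1&=h(\delta)-\rho.
\end{aligned}
$$

Here $h(\delta)=\delta(\Lambda+1)+O(\delta^2)$. Starting from $\rho\ge-O(\delta^2\Lambda)$, the third, second, and first equations give in turn

$$
\Delta_1\le O(\Lambda),\qquad \Delta_0\le O(\sqrt\delta\Lambda),\qquad \rho\le O(\delta\Lambda).
$$

A second pass gives $|\Delta_1|=O(\Lambda)$, $|\Delta_0|=O(\sqrt\delta\Lambda)$, and $\rho=x\delta+o(\delta)$. Therefore

$$
\Delta_1=\Lambda+1-x+o(1).
$$

The score of state $11$ is $|x-1|+o(1)$, and the score of state $01$ is $\tfrac32\Lambda+1-x+o(1)$.

At $x=1$, the first score is below $\theta=\Lambda$ and the second is above it. At $x=3\Lambda/4$, both scores equal $3\Lambda/4+O(1)$, which is below $\theta=\Lambda-O(\log\Lambda)$. By Claim 5, for small $\delta$, state $01$ is active at the first price and inactive at the second, smaller price.

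### D. The Case $(n,1)$ with $n\ge3$

Put

$$
E=(n-1)\big(\Lambda+1-\log((n-1)\Lambda)\big)-2(n-2).
$$

Define the model by

$$
p_{0,i}=\delta^2\ \ (i\ne0),\qquad p_{1,i}=\delta\ \ (i\ne1),\qquad
p_{s,1}=E\delta,\ \ p_{s,i}=\sqrt\delta\ \ (s,i\ge2).
$$

The remaining entry of each distribution is fixed by normalization. Take $\mathcal F=\{1,\dots,n-1\}$ and $\mathcal F^*=\{2,\dots,n-1\}$, and write $V=V^{\mathcal F}$. This function is constant on $\mathcal F^*$.

With $\rho=(1-\gamma)V(0)$ and $\Delta_i=\gamma(V(i)-V(0))$, we have

$$
\rho=\log\big(1+x\delta(e^{\Delta_1}+(n-2)e^{\Delta_2})\big)+O(\delta^2\Lambda),\tag{17}
$$

$$
\big(1+\delta^2-(n-2)\sqrt\delta\big)\Delta_2=H(p_2)+E\delta\Delta_1-\rho,\tag{18}
$$

$$
\big((n-1)\delta+\delta^2\big)\Delta_1=H(p_1)+(n-2)\delta\Delta_2-\rho.\tag{19}
$$

We use only $x\in\{1,10\}$. Note that $H(p_1)=(n-1)\delta(\Lambda+1)+O(\delta^2)$ and $H(p_2)=O(\sqrt\delta\Lambda)$. Substituting (18) into (19) gives

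$$
(n-1)\delta\big(1+O(\delta\Lambda)\big)\Delta_1=(n-1)\delta(\Lambda+1)+O(\delta^{3/2}\Lambda)-(1+O(\delta))\rho.\tag{20}
$$

Since $\rho\ge-O(\delta^2\Lambda)$, we obtain $\Delta_1\le O(\Lambda)$ and then $\Delta_2\le O(\sqrt\delta\Lambda)$. It follows that $\rho=O(\delta\Lambda)$, by (20) if $\Delta_1\ge0$ and by (17) if $\Delta_1<0$. Hence $|\Delta_1|=O(\Lambda)$ and $|\Delta_2|=O(\sqrt\delta\Lambda)$.

Put $y=xe^{\Delta_1}$. Exponentiating (17) gives $\rho/\delta=y+(n-2)x+o(1)$. Equation (20) becomes

$$
y+(n-2)x=(n-1)(\Lambda+1-\log y+\log x)+o(1).
$$

Thus $y\sim(n-1)\Lambda$ and $\log y=\log((n-1)\Lambda)+o(1)$. Substituting back,

$$
y-E=(n-2)(2-x)+(n-1)\log x+o(1).\tag{21}
$$

At $x=1$, the right side tends to $n-2>0$. At $x=10$, it tends to $(n-1)\log10-8(n-2)<0$.

Since $\Delta_1=\log\Lambda+O(1)$, the score of state $1$ is $\Lambda-\Delta_1+o(1)<\theta$. For $s\ge2$, the entries $\log p_{s,i}-\Delta_i$ are

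$$
O(\sqrt\delta)\ \ (i=0),\qquad \log E-\Lambda-\Delta_1=-\Lambda+O(1)\ \ (i=1),\qquad -\Lambda/2+o(1)\ \ (i\ge2).
$$

Their oscillation is

$$
\theta+\log(y/E)+O(\sqrt\delta).
$$

By (21), $\log(y/E)$ has exact order $1/\Lambda$, which dominates $\sqrt\delta$. It is positive at $x=1$ and negative at $x=10$. By Claim 5, for small $\delta$, state $2$ is active at price $\Lambda$ and inactive at the smaller price $\Lambda-\log10$. ∎
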